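# Center-Based Approximation of a Drifting Distribution with Negative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe one independent sample from each of $T$ distributions on a bounded Euclidean ball, and we seek $k$ centers for the current distribution or a future one. Sliding windows can fail at this task even when the drift is perfectly predictable. Extrapolating the drift requires negative weights, which approximation algorithms for clustering do not accept.

We remove this obstacle. Given any fixed real weights $a$ and a $\beta$-approximation algorithm for weighted $(k,z)$-clustering, with $z$ constant, we find in polynomial time centers with approximation factor $\beta\cdot O(\log\log T)^z$. Up to $\beta$ and logarithmic factors, the additive error is $\sqrt k\|a\|_2$ plus the Wasserstein bias of the weights. For $k\ge3$ and dimension at least $3\log_2k$, the best weights make this term match the minimax excess cost in *every* symmetric convex model of drift. In models that allow fast drift, no larger approximation factor can improve it. We also learn the weights from the data. If the last $w$ distributions follow unknown polynomial trends and oscillations of total order at most a given $s$, the additive error is $\beta\cdot\tilde O(s^4\sqrt{k/w})$, however much consecutive distributions differ.

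## 1. Introduction

Let $X_1,\dots,X_T$ be independent random points of $\mathbb R^d$, where $X_t$ has an unknown distribution $P_t$. The *$(k,z)$-approximation problem* for a target distribution $P$ asks for a set $C$ of at most $k$ centers with small cost
$$\mathcal W(C,P)=\int\min_{c\in C}\|x-c\|^z\,dP(x).$$
The cases $z=1$ and $z=2$ are $k$-median and $k$-means. The target is usually $P_T$, but it may also lie in the future.

Mazzetto, Ceccarello, Pietracaprina, Pucci and Upfal (2025) run a $\beta$-approximation algorithm on the last $w$ samples and choose $w$ from the data. Their additive error is the best sum of a statistical error $\tilde O(\sqrt{k/w})$ and the drift inside the window. They also give a lower bound when the only constraint is a bound on the drift per step.

A window is useful only if the recent past resembles the present. A stream driven by several unrelated cycles may never have been close to its present state, although its past determines that state. The classical remedy is a linear filter, which combines past observations with weights of both signs. For clustering, this turns some points into repelling ones, and the usual approximation guarantees no longer apply. Mazzetto et al. meet the same optimization problem when they discuss computing their drift metric, and they design their algorithm to avoid it. We ask whether efficient clustering can exploit predictable drift as well as unlimited computation can.

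**Our Contribution.** We answer this question up to a doubly logarithmic approximation factor, for bounded data and drift measured through Lipschitz functions.

1. We give a polynomial-time reduction from clustering with arbitrary real weights to one ordinary clustering instance (Theorem 1). It loses $O(\log\log T)^z$ in the approximation factor and logarithms in the additive error. For any fixed $\epsilon>0$, it can instead lose a constant and $T^\epsilon$, respectively.
2. We determine the minimax excess cost of every symmetric convex drift model up to logarithms, for $k\ge3$ and $d\ge3\log_2k$ (Theorem 4). It matches our additive error. For fast models and for linear trends, the lower bound holds against every approximation factor.
3. We adapt to an unknown filter of unknown length, given a bound on its normalized norm (Theorem 2). This covers unknown trends and frequencies (Corollary 3), including streams on which every window has constant error (Proposition 5).

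The guarantee of Mazzetto et al. keeps the factor $\beta$ exactly and uses a weaker drift metric, so ours does not subsume it.

**Organization of the paper.** Section 2 fixes notation, Section 3 states the results, and Section 4 reviews earlier work. Sections 5 and 6 describe the algorithm and the lower bounds, and Section 7 concludes. Complete proofs are in the appendices.

## 2. Preliminaries

All distributions and centers lie in the ball $\mathcal X\subset\mathbb R^d$ of radius $1/2$. We assume $T\ge\max(4,k)$ and treat $z\ge1$ as a constant. The notation $\tilde O$ hides powers of $\log(T/\delta)$, where $\delta$ is the failure probability. It hides no dependence on $d$.

Let $\mathcal W^*(P)$ be the optimal cost with $k$ centers. We are given an algorithm $\mathcal A$ that returns a $\beta$-approximate solution for any finite set of points with nonnegative weights.

For a signed measure $\nu$, write $\nu h=\int h\,d\nu$. Let $\mathrm{Lip}$ be the set of 1-Lipschitz functions from $\mathcal X$ to $[0,1]$, and let
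$$\|\nu\|_W=\sup_{h\in\mathrm{Lip}}|\nu h|.$$
On differences of distributions this is the Wasserstein distance. Since $\|x-C\|^z/z$ belongs to $\mathrm{Lip}$,
$$|\mathcal W(C,\nu)|\le z\|\nu\|_W.\tag{1}$$

Weights $a\in\mathbb R^T$ define the signed sample $\sum_ta_t\delta_{X_t}$, whose expectation is $P^a=\sum_ta_tP_t$. We call $\sqrt k\|a\|_2$ their *statistical error* and $\|P^a-P\|_W$ their *drift error*. For a window of length $w$, the statistical error is $\sqrt{k/w}$.

A rough calculation shows the difficulty. Suppose that $n$ samples have weights of order $\pm1/n$. One could group them around $m$ representatives and discard the groups of negative weight. Representing every cluster of mass $\epsilon/k$ calls for $m\approx k/\epsilon$, while the total noise in the group weights is about $\sqrt{m/n}$. The resulting error is $(k/n)^{1/3}$, whereas we want $(k/n)^{1/2}$.

## 3. Main Result

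### 3.1. Upper Bound.

The algorithms take an integer $J$ with $1\le J\le\lceil\log_2\log_2T\rceil$. Set
$$\gamma=T^{2^{-J-1}}.$$
The largest choice of $J$ gives $\gamma\le\sqrt2$.

**Theorem 1.** *There is a randomized polynomial-time algorithm, making one call to $\mathcal A$, with the following guarantee. Given $X_1,\dots,X_T$ and fixed weights $a\in\mathbb R^T$, it returns $\hat C$ such that, for any fixed distribution $P$, with probability at least $1-\delta$,*
$$\mathcal W(\hat C,P)\le\beta\,O(J)^z\,\mathcal W^*(P)+\beta\,\tilde O\Big(\gamma\sqrt k\,\|a\|_2+\|P^a-P\|_W\Big).$$

Neither the signed sample nor its expectation has to be nonnegative.

We next let the data choose the weights. For $\rho\ge1$ and $w\le T/4$, define
$$\eta_\rho(w)=\min_{\substack{b\in\mathbb R^w\\ \|b\|_2\le\rho/\sqrt w}}\ \max_{T-3w<t\le T}\Big\|P_t-\sum_{j=0}^{w-1}b_jP_{t-j}\Big\|_W,\qquad\bar\eta_\rho(w)=\max_{w'\le w}\eta_\rho(w').$$
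This measures how well one time-invariant filter reproduces the recent distributions. Uniform weights show that $\bar\eta_1(w)\le2\max_{t<4w}\|P_T-P_{T-t}\|_W$.

**Theorem 2.** *There is a randomized polynomial-time algorithm, making one call to $\mathcal A$, that is given $\rho$ and no other information on the drift, and that with probability at least $1-\delta$ achieves*
$$\mathcal W(\hat C,P_T)\le\beta\,O(J)^z\,\mathcal W^*(P_T)+\beta\,\tilde O\Big(\min_{1\le w\le T/4}\Big[\gamma\rho^4\sqrt{k/w}+\rho^3\bar\eta_\rho(w)\Big]\Big).$$

Call a sequence of signed measures $(M_t)_{t\in\mathbb Z}$ *seasonal of order $s$* if it satisfies a real linear recurrence of order at most $s$ whose characteristic roots lie on the unit circle. These are the sums of polynomials in $t$ times sinusoids in $t$, with measures as coefficients.

**Corollary 3.** *Given $s$, run the algorithm of Theorem 2 with the largest $J$ and with $\rho$ a suitable constant multiple of $s$. If the last $w$ distributions are each within $\eta$, in $\|\cdot\|_W$, of the corresponding term of a seasonal sequence of order $s$, then the additive error is $\beta\,\tilde O\big(s^4(\sqrt{k/w}+\eta)\big)$.*

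The algorithm does not need to know $w$, $\eta$ or the frequencies.

### 3.2. Lower Bound.

Let the target be $P_H$ with $H\in\{T,T+1\}$. Here $P_{T+1}$ stands for any unobserved distribution, such as the one at a chosen future time.

A *drift model* is a nonempty closed convex set $\mathcal S\subset\mathbb R^H$ that is invariant under negation and under adding constant vectors. A sequence *follows* $\mathcal S$ if $(P_1h,\dots,P_Hh)\in\mathcal S$ for all $h\in\mathrm{Lip}$. Examples include bounded drift per step, bounded higher differences, and bounded distance from a space of periodic signals. Put $\mathcal G=\mathcal S\cap[0,1]^H$ and
$$\Phi=\min_{a\in\mathbb R^T}\Big[\sqrt k\,\|a\|_2+\max_{g\in\mathcal G}\Big|\sum_{t\le T}a_tg_t-g_H\Big|\Big].$$
The minimizing weights depend only on $k$ and the model. With them and the largest $J$, Theorem 1 has additive error $\beta\,\tilde O(\Phi)$.

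The model is *fast* if some $g\in\mathcal G$ has $g_H=0$ and $g_t\ge1/2$ for all $t<H$. Forecasting a linear trend $T$ steps ahead is one example.

**Theorem 4.** *Let $k\ge3$ and $d\ge3\log_2k$, and allow algorithms unlimited running time.*

*(a) In every drift model, the minimax value of $\mathbb E\,\mathcal W(\hat C,P_H)-\mathcal W^*(P_H)$ is $\Omega(\Phi)$ and $\tilde O(\Phi)$.*

*(b) In every fast model, every algorithm has expected cost $\Omega(\Phi)$ on some sequence that follows the model and has $\mathcal W^*(P_H)=0$.*

*(c) Every algorithm has $\mathbb E\,\mathcal W(\hat C,P_T)=\Omega(\sqrt{k/(T\log T)})$ on some sequence that is affine in $t$ and has $\mathcal W^*(P_T)=0$.*

In (b) and (c) the optimum is zero, so allowing an approximation factor does not help. By (c), the term $\sqrt{k/w}$ in Corollary 3 is tight up to logarithms already for $s=2$.

**Proposition 5.** *For $d=1$ and $k=2$ there is a seasonal sequence of order $O(\log^2T)$ with $\mathcal W^*(P_T)=0$ and the following property. Fix any nonnegative weights that give positive weight to some time before $T$. With probability at least $1/2$, every optimal clustering of the weighted sample costs at least $8^{-z}/2$ under $P_T$. With the same probability, this holds simultaneously for all windows of length at least two.*

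On this sequence, Corollary 3 gives cost $\beta\,\tilde O(T^{-1/2})$.

## 4. Related Work

The closest work is that of Mazzetto et al. (2025), which builds on Mohri and Muñoz Medina (2012) and Mazzetto and Upfal (2023). Weighted risk minimization under drift is studied by Kuznetsov and Mohri (2015) and Brock and Nagler (2026). Ma et al. (2026) study efficient learning of drifting halfspaces. For rates without drift, see Bartlett et al. (1998), Bucarelli et al. (2023), Cohen-Addad et al. (2025) and the preprint arXiv:2612.45100.

Clustering from noisy, possibly negative counts also arises under local privacy (Stemmer, 2020; Chang et al., 2021; Chaturvedi et al., 2022). Those algorithms obtain constant factors and pay extra powers of $k$ or of the sample size in the additive error. Tree embeddings (Fakcharoenphol et al., 2004) offer another route, with logarithmic distortion. We reach doubly logarithmic distortion by using a feature of sampling noise: it shrinks with the mass of the region counted.

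Several ingredients are borrowed.

- Nested random centers with additively growing radii come from distance oracles and spanners (Thorup and Zwick, 2005; Baswana and Sen, 2007). Promoting the centers of large cells is related to Thorup and Zwick (2001).
- Our soft cells are Lipschitz partitions of unity, in the spirit of Lee and Naor (2005).
- Theorem 2 fits its filter by the method of Goldenshluger and Nemirovski (1997) and Harchaoui et al. (2015), and selects its length following Goldenshluger and Lepski (2011). The polynomial behind Corollary 3 goes back to Halász (1983).
- Theorem 4(a) combines the duality of Donoho (1994) with the construction of Bartlett et al. (1998).

The new ingredient is a tractable seminorm that controls clustering costs and has nearly optimal sampling error.

## 5. Sketch of the Upper Bound

We replace the signed sample by a nonnegative one that gives similar weight to certain cells. The cells are too numerous for their total noise to be small. It suffices, however, to control the cells that meet $k$ balls. We therefore arrange that a ball meeting many cells meets only very light ones.

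The construction takes an *envelope* $u\in[0,1]^T$, which bounds the weights up to scaling. Put
$$K=\max\Big(k,\sum_tu_t^2\Big),\qquad L_j=T^{2^{-j}},\qquad\ell=c_0\ln(T/\delta),$$
where $c_0$ is a large absolute constant.

**The cells.** Draw sets of times $D_0,\dots,D_J$ by including each $t$ in each $D_j$ independently with probability
$$q_{t,0}=u_t,\qquad q_{t,j}=\min(u_t,L_ju_t^2)\quad(j\ge1).$$
Let $D$ be their union. For each scale $r=2^{-i}$ with $1\le i\le\lceil\log_2T\rceil$, we build sets $S_0\supseteq\dots\supseteq S_J$, starting from $S_0=\{X_t:t\in D_0\}$. Given $S_j$, put $R_j=5(j+1)r$ and, for $c\in S_j$,
$$p_c(x)=(T+1)^{(R_j-\|x-c\|)_+/r}-1,\qquad\psi_{j,c}=\frac{p_c}{\max\big(T,\sum_{c'\in S_j}p_{c'}\big)}.$$
Let $\chi_j=\sum_c\psi_{j,c}\le1$. The function $\psi_{j,c}$ vanishes beyond distance $R_j$ from $c$, and $\chi_j=1$ within distance $R_j-r$ of $S_j$.

Points of $S_j$ are promoted to $S_{j+1}$ in two ways, with all choices independent.

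- Each point is promoted with probability $1/L_{j+1}$.
- Each $t\in D_{j+1}$ promotes at most one point, choosing $c$ with probability $\psi_{j,c}(X_t)$.

The *cells* at scale $r$ are the functions
$$\phi_{j,c}=\psi_{j,c}\prod_{i>j}(1-\chi_i).$$
Their sum is $1-\prod_j(1-\chi_j)\le1$.

**The seminorm.** Let $B_t$ be the closed ball of radius $2r$ around $X_t$. Let $N_t$ be the set of cells that are positive at some sample point in $B_t$. Define
$$\|\nu\|_r=|\nu(\mathcal X)|+\min_e\Big[\sum_\phi|\nu\phi-e_\phi|+k\max_t\sum_{\phi\in N_t}|e_\phi|\Big],\qquad\|\nu\|_*=\sum_rr\|\nu\|_r.$$
These are seminorms. If $N$ is contained in a union of $k$ of the sets $N_t$, then
$$|\nu(\mathcal X)|+\sum_{\phi\in N}|\nu\phi|\le\|\nu\|_r.\tag{2}$$

**Algorithm 1: Clustering a signed sample $\mu$**

1. Minimize $\|Q-\mu\|_*+k\ell\lambda$ over $\lambda\ge0$ and $Q=\sum_tQ_t\delta_{X_t}$ with $0\le Q_t\le\lambda u_t$.
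2. Run $\mathcal A$ on $Q$.
3. Move each center to its nearest sample point and return the result.

Suppose a ball $B_t$ meets a cell of level $j<J$. Then no nearby point of $S_j$ was promoted. By the first promotion rule, the ball meets only $\tilde O(L_{j+1})$ cells of that level. By the second, their total variance is roughly $1/L_{j+1}$. Their total noise is thus $\tilde O(1)$. The exponent of $L_j$ halves at each level, so $O(\log\log T)$ levels leave only $\tilde O(K)$ cells at the top. Each level adds just $5r$ to the radius.

The cells depend on the data, and we cannot draw a second sample from $P_t$. This causes no harm, because the samples that determine the cells have total envelope weight $\tilde O(K)$, no more than the noise we tolerate.

**Running time.** There are $O(JT\log T)$ cells, and Step 1 is a linear program of polynomial size. Theorem 2 needs polynomially many further programs of this kind.

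## 6. Sketch of the Lower Bound

By duality, $\Phi$ is the largest final value $v_H$ of a suitably bounded trajectory $v\in\mathcal S$ with $\sum_{t\le T}v_t^2\le k$. We place about $k$ well-separated sites, pair them, and let mass move within each pair according to $v$ or $-v$. A pair receives about a $1/k$ fraction of the samples, so its sign is guessed wrongly with constant probability. Each wrong guess costs $\Omega(\Phi/k)$.

In a fast model, we also add a background that vanishes at the target time. It hides which site of each pair survives, while the target has only $k$ atoms.

## 7. Conclusions

Efficient clustering can use any linear filter and retain its statistical accuracy, at a doubly logarithmic loss in the approximation factor. Three questions remain open. Can the loss be made constant while the additive error stays within logarithms of optimal? Can the Wasserstein norm be replaced by the discrepancy over $k$-center costs? In models that are not fast, how far below $\Phi$ can the additive error go once an approximation factor is allowed?

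## Appendix A. Auxiliary Results

Call an event *likely* if it fails with probability $O(T^3e^{-\ell})$. Each upper bound uses $O(T^3)$ likely events, so a large $c_0$ makes the total failure probability at most $\delta$.

If $Z$ is a sum of independent $[0,1]$-valued variables with mean $m$, the Chernoff bounds give each of
$$Z\le2m+\ell,\qquad m\le2Z+2\ell\tag{3}$$
with probability at least $1-e^{-\ell}$. We also use Bernstein's inequality. A sum of independent centered variables, each bounded in absolute value by $M$, with total variance $V$, exceeds $\sqrt{2Vx}+Mx$ with probability at most $e^{-x}$.

**Lemma 6.** *Let $\bar P$ be a finite nonnegative measure such that $Ph\le\bar Ph+\eta$ for all $h\in\mathrm{Lip}$. Then $\|P-\sigma\bar P\|_W\le\eta$ for some measurable $\sigma:\mathcal X\to[0,1]$.*

**Proof.** Let $h$ range over the 1-Lipschitz functions with $|h|\le1$. This set is convex and symmetric, and it contains $\mathrm{Lip}$. The admissible $\sigma$ form a weak-$*$ compact convex subset of $L^\infty(\bar P)$. By the minimax theorem,
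$$\min_\sigma\sup_h[Ph-\bar P(\sigma h)]=\sup_h[Ph-\bar Ph_+]\le\sup_h[Ph_+-\bar Ph_+]\le\eta.\qquad\blacksquare$$

**Lemma 7.** *Let $\pi$ be a real polynomial of degree $s\ge1$ with all roots on the unit circle. For every $w>s$ there is a real polynomial $q$ of degree less than $w$ that is divisible by $\pi$, such that the coefficient vector of $1-q$ has Euclidean norm $O(s/\sqrt w)$.*

**Proof.** Let $n=\lceil w/s\rceil\ge2$ and $F(\omega)=|n^{-1}\sum_{j<n}e^{ij\omega}|^2$. The Fejér–Riesz theorem gives a real polynomial $q_0$ of degree at most $n-1$, with no zeros in the open unit disc, such that $q_0(0)>0$ and $|q_0(e^{i\omega})|^2=1-F(\omega)$. In particular $q_0(1)=0$.

For $|\omega|\le\pi$ we have $F(\omega)=O((n\omega)^{-2})$ and $1-F(\omega)=\Omega(\min(1,n^2\omega^2))$. Jensen's formula therefore gives
$$\ln q_0(0)=\frac1{4\pi}\int_{-\pi}^{\pi}\ln(1-F(\omega))\,d\omega\ge-O(1/n).$$

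Let $\zeta_1,\dots,\zeta_s$ be the given roots, with multiplicity, and put $q(\zeta)=\prod_iq_0(\zeta/\zeta_i)$. This polynomial is real, vanishes at those roots with at least their multiplicities, and has degree at most $s(n-1)<w$. Moreover $|q|\le1$ on the circle and $q(0)\ge1-O(s/n)$. By Parseval's identity, the squared norm of the coefficients of $1-q$ is at most $2-2q(0)=O(s^2/w)$. ∎

## Appendix B. Upper Bound (Theorems 1 and 2)

### B.1. Properties of the cells

**Lemma 8.** *For every signed measure, $\|\nu\|_*\le\Lambda\|\nu\|_W$, where $\Lambda=O(J\log^2T)$.*

**Proof.** Fix a scale $r$ and a level $j$. Put $\kappa=\ln(T+1)/r$ and $M=\max(T,\sum_cp_c)$. Along a unit-speed segment, $|p_c'|\le\kappa(p_c+1)$ almost everywhere. Since $|S_j|\le T$, we get $\sum_c|p_c'|\le2\kappa M$ and $|M'|\le2\kappa M$. Hence $\sum_c|\psi_{j,c}'|\le4\kappa$.

Adding level $j$ multiplies the earlier cells by $1-\chi_j$ and appends the functions $\psi_{j,c}$. This increases the $\ell_1$-Lipschitz constant of the vector of cells by at most $8\kappa$. So the sum of any set of cells, divided by $8(J+1)\kappa$, lies in $\mathrm{Lip}$. Grouping cells by the sign of $\nu\phi$ gives
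$$\sum_\phi|\nu\phi|\le16(J+1)\kappa\|\nu\|_W.$$
Also $|\nu(\mathcal X)|\le\|\nu\|_W$. Take $e=0$ in the definition of $\|\nu\|_r$, multiply by $r$, and sum over scales. ∎

For a scale $r$, a time $t$ and a level $j<J$, define
$$A=\{c\in S_j:\|c-X_t\|\le R_j+2r\},\qquad\Psi=\sum_{c\in A}\psi_{j,c}.\tag{4}$$

**Lemma 9.** *It is likely that the following hold for all $r$, $t$ and $j<J$.*

*(i) Either $B_t$ meets $S_0$, or $\sum_{i:X_i\in B_t}u_i\le\ell$.*

*(ii) If $N_t$ contains cells of level $j$, then their centers lie in $A$, $|A|\le\ell L_{j+1}$, and $\sum_iq_{i,j+1}\Psi(X_i)\le\ell$.*

*(iii) $|S_J|=\tilde O(KL_J)$ and $\sum_{i\in D}u_i=\tilde O(K)$.*

**Proof.** Condition on the sample. The ball $B_t$ misses $S_0$ with probability at most $\exp(-\sum_{X_i\in B_t}u_i)$, which gives (i).

For (ii), suppose $\phi_{j,c}(x)>0$ at some $x\in B_t$. Then $\|x-c\|<R_j$, so $c\in A$. Every point of $A$ is within $R_j+4r=R_{j+1}-r$ of $x$. If one of them were promoted, we would have $\chi_{j+1}(x)=1$ and hence $\phi_{j,c}(x)=0$. So none is promoted. Given the construction up to level $j$, this has probability at most
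$$\exp\Big(-|A|/L_{j+1}-\sum_iq_{i,j+1}\Psi(X_i)\Big),$$
which is below $e^{-\ell}$ if either inequality in (ii) fails.

For (iii), note that $\mathbb E|D_{j+1}|\le KL_{j+1}$ and $L_{j+1}^2=L_j$. Applying (3) to the number of promotions by the first rule plus $|D_{j+1}|$ gives
$$|S_{j+1}|/L_{j+1}\le2|S_j|/L_j+2K+\ell.$$
Since $|S_0|\le L_0$ and $2^J\le2\log_2T$, the bound on $|S_J|$ follows. Finally, $\sum_{i\in D}u_i$ has mean at most $(J+1)K$, and (3) applies again. ∎

### B.2. The statistical error

**Lemma 10.** *Fix measurable functions $\theta_t:\mathcal X\to[-u_t,u_t]$, and let $\xi_t=\theta_t(X_t)\delta_{X_t}-\theta_tP_t$. It is likely that $\|\sum_t\xi_t\|_*=\tilde O(\gamma K)$.*

**Proof.** Since the scales sum to at most 1, it suffices to bound each $\|\cdot\|_r$. This seminorm is at most twice the total variation norm. By Lemma 9(iii), the terms with $t\in D$ therefore contribute $\tilde O(K)$.

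Let $\xi=\sum_{t\notin D}\xi_t$. Condition on the algorithm's coins and on $(X_t)_{t\in D}$. This fixes all cells, while the other samples remain independent with their original laws. In the definition of $\|\xi\|_r$, choose $e_\phi=0$ at level $J$ and $e_\phi=\xi\phi$ at lower levels.

*Level $J$.* Hoeffding's inequality and a union bound over signs give, with probability at least $1-e^{-\ell}$,
$$\sum_{c\in S_J}|\xi\phi_{J,c}|\le\sqrt{2K(|S_J|+\ell)}.$$
This is $\tilde O(\gamma K)$, since $\gamma^2=L_J$. Likewise $|\xi(\mathcal X)|\le\sqrt{2K(1+\ell)}$.

*Lower levels.* Fix $t$ and $j<J$, and condition also on $X_t$. This fixes $A$ and $\Psi$ in (4). Write $L=L_{j+1}$ and $q_i=q_{i,j+1}$, and let $I$ be the set of times outside $D\cup\{t\}$. Put $m=\sum_{i\in I}q_iP_i\Psi$. By (3), with probability at least $1-e^{-\ell}$,
$$m\le2\sum_iq_i\Psi(X_i)+2\ell.\tag{5}$$

Let $I'=\{i\in I:u_i<1/L\}$. For these times $q_i=Lu_i^2$. Every signed sum of the cells $\phi_{j,c}$, $c\in A$, is bounded in absolute value by $\Psi\le1$. Integrating it against $\xi_i$, for $i\in I'$, gives centered variables bounded by $2/L$, with total variance at most $m/L$. Put $x=|A|+\ell$. Bernstein's inequality and a union bound over signs give, with probability at least $1-e^{-\ell}$,
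$$\sum_{c\in A}\Big|\sum_{i\in I'}\xi_i\phi_{j,c}\Big|\le\sqrt{2mx/L}+2x/L.\tag{6}$$

Now intersect these events with that of Lemma 9, and suppose that $N_t$ contains cells of level $j$. Then (5) gives $m\le4\ell$, and $x\le2\ell L$. So (6) is at most $8\ell$. For $i\in I\setminus I'$ we have $q_i=u_i$, so these times contribute at most $\sum_iq_i\Psi(X_i)+m\le5\ell$. Time $t$ contributes at most 2.

Summing over levels yields $k\max_t\sum_{\phi\in N_t}|e_\phi|=O(kJ\ell)$. ∎

### B.3. The seminorm controls costs

**Lemma 11.** *Assume Lemma 9(i). Let $Q,Q'$ be nonnegative weightings of the sample with $Q_t,Q'_t\le\lambda u_t$. Put $E=\|Q-Q'\|_*+k\ell\lambda$ and $\alpha=10J+13$. For all sets $C,C^*$ of at most $k$ centers,*
$$\mathcal W(C^*,Q)\le2(2\alpha)^z\mathcal W(C^*,Q')+3\alpha E,\tag{7}$$
$$\mathcal W(C,Q')\le2\cdot4^z\mathcal W(C,Q)+2(4\alpha)^z\mathcal W(C^*,Q')+6\alpha E.\tag{8}$$

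**Proof.** Write $d_C$ and $d_*$ for the distances to $C$ and $C^*$. Fix $r$ and put $E_r=\|Q-Q'\|_r+k\ell\lambda$.

For each center of $C^*$ that has a sample point within distance $r$, choose one such point $X_t$. Let $N$ be the union of the corresponding sets $N_t$. The chosen balls $B_t$ contain every sample point with $d_*\le r$. A cell's support has diameter at most $2R_J=(\alpha-3)r$, so the cells of $N$ vanish where $d_*>\alpha r$.

Call a sample point *captured* if $\sum_{\phi\in N}\phi=1$ there. If a chosen ball meets $S_0$, then $\chi_0=1$ on it, so all its sample points are captured. By Lemma 9(i), the uncaptured points have $Q'$-mass at most $Q'(d_*>r)+k\ell\lambda$. Applying (2) to the function $1-\sum_{\phi\in N}\phi$ gives
$$Q(d_*>\alpha r)\le Q'(d_*>r)+E_r.\tag{9}$$

Next let $h$ be the sum of those cells of $N$ that are positive at some point with $d_C>2\alpha r$. Then $h=1$ at captured points with $d_C>2\alpha r$, and $h=0$ where $d_C\le\alpha r$. Applying (2) to $h$ gives
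$$Q'(d_C>2\alpha r)\le Q(d_C>\alpha r)+Q'(d_*>r)+E_r.\tag{10}$$

For $y\in[0,1]$ and $\kappa\ge2$,
$$y^z\le\kappa/T+\sum_r\min(1,2\kappa r)^z\,\mathbf 1[y>\kappa r].$$
Also $\sum_rr^z\mathbf 1[y>r]\le2y^z$ for all $y\ge0$.

Multiply (9) and (10) by $\min(1,2\kappa r)^z$, with $\kappa=\alpha$ and $\kappa=2\alpha$ respectively, and sum over $r$. Bound this multiplier by $(2\kappa r)^z$ on the mass terms on the right and by $2\kappa r$ on $E_r$. Both measures have total mass at most $\lambda T$, so the term $\kappa/T$ contributes at most $\kappa\lambda\le\kappa E$. This proves (7) and (8). ∎

### B.4. Analysis of Algorithm 1

**Lemma 12.** *Fix a distribution $P$ and numbers $\lambda_0,\eta\ge0$ such that*
$$Ph\le\lambda_0\sum_tu_tP_th+\eta\qquad\text{for all }h\in\mathrm{Lip}.\tag{11}$$
*It is likely that, simultaneously for all signed samples $\mu$, Algorithm 1 satisfies*
$$\mathcal W(\hat C,P)\le\beta\,O(J)^z\mathcal W^*(P)+\beta\,\tilde O\big(\|\mu-P\|_*+\gamma K\lambda_0+\eta\big).$$

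**Proof.** Lemma 6 gives $\sigma$ such that $P'=\lambda_0\sum_tu_t\sigma P_t$ satisfies $\|P-P'\|_W\le\eta$. Define the nonnegative weighting
$$Q'=\lambda_0\sum_tu_t\sigma(X_t)\delta_{X_t}.$$
Lemmas 8 and 10 give $\|Q'-P\|_*=\tilde O(\gamma K\lambda_0+\eta)$.

The pair $(Q',\lambda_0)$ is feasible in Step 1. Hence the optimal pair $(Q,\lambda)$ satisfies
$$E:=\|Q-Q'\|_*+k\ell\max(\lambda,\lambda_0)\le2\|Q'-\mu\|_*+2k\ell\lambda_0.$$
The right side is $\tilde O(\|\mu-P\|_*+\gamma K\lambda_0+\eta)$.

Let $C^*$ be optimal for $P$. Step 3 at most doubles the distance from any sample point to the centers, so $\mathcal W(\hat C,Q)\le2^z\beta\,\mathcal W(C^*,Q)$. Combining this with (7) and (8),
$$\mathcal W(\hat C,Q')\le\beta\,O(J)^z\mathcal W(C^*,Q')+O(\beta JE).$$

It remains to pass from $Q'$ to $P'$. By Hoeffding's inequality, it is likely that
$$\mathcal W(C^*,Q')\le\mathcal W(C^*,P')+\lambda_0\sqrt{K\ell}.$$
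For a nonempty set $I$ of at most $k$ times, let $C_I=\{X_i:i\in I\}$. Condition on these points and apply Hoeffding's inequality to the others. The times in $I$ contribute at most $k\lambda_0$ to the cost under $P'$. So, with probability at least $1-e^{-2k\ell}$,
$$\mathcal W(C_I,P')\le\mathcal W(C_I,Q')+k\lambda_0+\lambda_0\sqrt{Kk\ell}.$$
A union bound over the at most $T^k$ sets $I$ covers every possible output $\hat C$. Finally, (1) replaces $P'$ by $P$. ∎

**Proof of Theorem 1.** If $a=0$, the drift error is 1 and the claim is trivial. Otherwise let $\lambda_0=\|a\|_2/\sqrt k$. Obtain $a'$ by setting to zero the weights with $|a_t|>\lambda_0$. Their absolute values sum to at most $\|a\|_2^2/\lambda_0=\sqrt k\|a\|_2$, so
$$\eta:=\|P^{a'}-P\|_W\le\|P^a-P\|_W+\sqrt k\|a\|_2.$$
Take $u_t=|a'_t|/\lambda_0$. Then $K=k$ and (11) holds. For $\mu=\sum_ta'_t\delta_{X_t}$, Lemmas 8 and 10 give $\|\mu-P\|_*=\tilde O(\gamma k\lambda_0+\eta)$. Apply Lemma 12. ∎

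### B.5. Learning the filter

**Proof of Theorem 2.** Use the envelope $u_t=\min(1,\sqrt{k/(T-t+1)})$, for which $K=O(k\log T)$. The claimed bound is trivial for $w<2k$. Since $\bar\eta_\rho$ is nondecreasing, it suffices to compete with the powers of two in $[k,T/4]$. Fix such a $w$ and put $n=2w$.

For a filter $f$ and a sequence of measures $y$, write $(f*y)_t=\sum_jf_jy_{t-j}$. Denote the identity filter by 1. Let $\mathbf X=(\delta_{X_t})_t$ and $\mathbf P=(P_t)_t$.

*The estimator.* Let $\mathcal U$ consist of the filters
$$\big(n^{-1}\cos(2\pi mj/n)\big)_{0\le j<n},\qquad\big(n^{-1}\sin(2\pi mj/n)\big)_{0\le j<n},\qquad0\le m<n.$$
Put $\mathcal F=3\rho^2\operatorname{conv}(\mathcal U\cup-\mathcal U)$. Every $f\in\mathcal F$ has $\|1-f\|_1\le4\rho^2$. Define
$$\Gamma(f,y)=\max_{v\in\mathcal U}\|(v*(1-f)*y)_T\|_*.$$
Let $\hat f$ minimize $\Gamma(f,\mathbf X)$ over $\mathcal F$, which is a linear program, and set $\mu_w=(\hat f*\mathbf X)_T$.

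*The noise.* On the last $4w$ times, $1/n\le u_t/\sqrt{kw}$. Lemma 10 thus gives a known $G=\tilde O(\gamma)$, independent of $w$, such that
$$\|(v*(\mathbf X-\mathbf P))_t\|_*\le\zeta:=G\sqrt{k/w}\qquad(v\in\mathcal U,\ T-n<t\le T).$$
Consequently $|\Gamma(f,\mathbf X)-\Gamma(f,\mathbf P)|\le4\rho^2\zeta$ for all $f\in\mathcal F$.

*A feasible filter.* Let $b$ attain $\eta=\eta_\rho(w)$, and put $f^*=b*b$. This filter has length less than $n$. By Parseval's identity, its $n$-point discrete Fourier transform has $\ell_1$ norm $n\|b\|_2^2\le2\rho^2$. Fourier inversion, with $2\sqrt2<3$, shows that $f^*\in\mathcal F$. Since $1-f^*=(1+b)*(1-b)$ and $\|b\|_1\le\rho$,
$$\|((1-f^*)*\mathbf P)_t\|_W\le2\rho\eta\qquad(T-n<t\le T).\tag{12}$$
By Lemma 8, $\Gamma(f^*,\mathbf P)\le2\rho\Lambda\eta$. Optimality of $\hat f$ then gives $\Gamma(\hat f,\mathbf P)\le2\rho\Lambda\eta+8\rho^2\zeta$.

Now use the identity
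$$1-\hat f=f^**(1-\hat f)+(1-\hat f)*(1-f^*).$$
Apply both sides to $\mathbf P$ at time $T$. The first term has seminorm at most $3\rho^2\Gamma(\hat f,\mathbf P)$, because $f^*\in\mathcal F$. The second has seminorm at most $8\rho^3\Lambda\eta$, by (12). Also $\|(\hat f*(\mathbf X-\mathbf P))_T\|_*\le3\rho^2\zeta$. Therefore
$$\|\mu_w-P_T\|_*\le x_w+y_w,\qquad x_w=27\rho^4G\sqrt{k/w},\quad y_w=14\rho^3\Lambda\bar\eta_\rho(w).$$

*The length.* The numbers $x_w$ are known and decreasing, while $y_w$ is nondecreasing. Among the lengths considered, choose $\hat w$ to minimize
$$Z(w)=2x_w+\max_{w'\le w}\big(\|\mu_w-\mu_{w'}\|_*-2x_{w'}\big)_+.$$
For every $w$ we have $Z(w)\le2x_w+2y_w$ and $\|\mu_{\hat w}-\mu_w\|_*\le Z(\hat w)+Z(w)\le2Z(w)$. Hence
$$\|\mu_{\hat w}-P_T\|_*\le5\min_w(x_w+y_w).$$

Run Algorithm 1 on $\mu_{\hat w}$. Let $w$ attain this minimum, and note that it is deterministic. By Cauchy–Schwarz, the entries of its filter $f^*$ are at most $\rho^2/w$ in absolute value. So (12) implies (11) for $P=P_T$, with $\lambda_0=2\rho^2/\sqrt{kw}$ and error $2\rho\eta_\rho(w)$. Lemma 12 completes the proof. ∎

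**Proof of Corollary 3.** The claim is trivial for $w<4$. Let $M$ be the seasonal sequence and take $w'\le w/4$. If $w'\le s$, the identity filter is admissible and $\eta_\rho(w')=0$. Otherwise Lemma 7 gives a filter $q$ with $q*M=0$ such that $b=1-q$ is admissible for $\rho=O(s)$. Then
$$(1-b)*\mathbf P=q*(\mathbf P-M),\qquad\|q\|_1\le1+\rho.$$
Thus $\bar\eta_\rho(\lfloor w/4\rfloor)\le2\rho\eta$, and Theorem 2 applies. ∎

## Appendix C. Lower Bound (Theorem 4 and Proposition 5)

Let $\mathcal V=\operatorname{conv}(\mathcal G\cup-\mathcal G)$, a compact subset of $\mathcal S\cap[-1,1]^H$. By the minimax theorem,
$$\Phi=\max_{v\in\mathcal V}\inf_a\Big[\sqrt k\|a\|_2+v_H-\sum_{t\le T}a_tv_t\Big]=\max\Big\{v_H:v\in\mathcal V,\ \sum_{t\le T}v_t^2\le k\Big\}.$$
Fix a maximizer $v$.

By a volume argument, the ball of radius $0.4$ contains at least $1.6^d\ge2k$ points at mutual distance at least $1/4$. Call them *sites*. A center *serves* a site if it lies at distance less than $1/8$ from it. Each center serves at most one site.

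### C.1. Part (a)

*The construction.* Write $k=3m+e$ with $e\in\{0,1,2\}$, and use $n=2m+e$ sites. Put an atom of mass $1/n$ at each of $e$ sites, and group the others into $m$ pairs. Each pair receives an independent uniform sign, which decides how its two sites share the masses $(1+v_t/10)/n$ and $(1-v_t/10)/n$ at every time $t$. The mass of a paired site is split equally between two opposite points at distance $1/40$ from it.

For $h\in\mathrm{Lip}$, the trajectory $(P_th)_t$ is a constant plus a multiple of $v$ with coefficient at most 1 in absolute value. So the sequence follows $\mathcal S$.

*The cost of a wrong guess.* Put $\epsilon=\Phi/10$. Under $P_H$, call a paired site *heavy* or *light* according to whether its mass is $(1+\epsilon)/n$ or $(1-\epsilon)/n$. For a solution $C$, let $n_i$ be the number of centers serving site $i$. Let $x_i$ be the cost of that site's mass, multiplied by $40^zn$.

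For a paired site, $x_i\ge4(1\pm\epsilon)$ if $n_i=0$. If $n_i=1$, the triangle inequality and convexity give $x_i\ge1\pm\epsilon$. Therefore $x_i+n_i$ is at least 2 at a heavy site and at least $2-\epsilon$ at a light site. At an unpaired site it is at least 1.

Call a paired site *misjudged* if it is heavy with $n_i\le1$, or light with $n_i\ge2$. At such a site the bound increases by $\epsilon$. Since $\sum_in_i\le k$,
$$\sum_ix_i\ge m(1-\epsilon)+\epsilon\cdot\#\{\text{misjudged sites}\}.$$
The value $m(1-\epsilon)$ is attained by giving two centers to each heavy site and one to every other site.

*The probability of a wrong guess.* Bound each Kullback–Leibler divergence by the corresponding $\chi^2$ divergence. The laws of the sample under two sign vectors differing in one pair then have divergence at most
$$\sum_{t\le T}\frac2n\cdot\frac{4(v_t/10)^2}{0.99}\le\frac18,$$
using $n\ge2k/3$. By Pinsker's inequality their total variation distance is at most $1/4$. So the first site of each pair is misjudged with probability at least $3/8$. Since $n\le4m$, the expected excess cost is at least $3\epsilon\,40^{-z}/32=\Omega(\Phi)$.

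*The matching upper bound.* Take the weights $a$ that define $\Phi$, and minimize the cost of the signed sample exactly. By symmetrization and (1), the expected excess cost is at most $2z\Phi$ plus four times
$$\mathbb E\sup_C\sum_t\varepsilon_ta_t\|X_t-C\|^z,$$
where the $\varepsilon_t$ are independent uniform signs.

We use the known bound $\mathbb E\sup_C\sum_{i\le N}\varepsilon_i\|x_i-C\|^z=\tilde O(\sqrt{kN})$ for any $N$ points of the ball (Bucarelli et al., 2023; for $z\ge2$, also Mazzetto et al., 2025, Lemma 14). Sort the times by decreasing $|a_t|$ and split them into blocks of sizes $1,2,4,\dots$. In block $i\ge0$, the weights are at most $2^{-i/2}\|a\|_2$ in absolute value. By the contraction principle, each of the $O(\log T)$ blocks contributes $\tilde O(\sqrt k\|a\|_2)$. The total is $\tilde O(\Phi)$. ∎

### C.2. Parts (b) and (c)

**Lemma 13.** *Suppose $g,g'\in\mathcal G$ satisfy $g'_H=0$ and $\sum_{t\le T}(\sqrt{g_t}-\sqrt{g'_t})^2\le k/32$. Then every algorithm has expected cost $\Omega(g_H)$ on some sequence that follows $\mathcal S$ and has $\mathcal W^*(P_H)=0$.*

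**Proof.** Use $m=k-1$ pairs of sites and one extra site. In each pair, choose a *live* site independently and uniformly. It has an atom of mass $g_t/(2m)$, and its partner has an atom of mass $g'_t/(2m)$. The extra site takes the remaining mass.

For $h\in\mathrm{Lip}$, the trajectory $(P_th)_t$ is a constant plus a combination of $g$ and $g'$ with coefficients at most $1/2$ in absolute value. So the sequence follows $\mathcal S$. The target has at most $k$ atoms, so its optimal cost is zero.

Switching one live site changes the law of the sample by squared Hellinger distance at most $k/(32m)\le1/16$, and hence by total variation distance at most $1/4$. A live site is therefore served with probability at most $1/4$ more than its partner. At most $k$ sites are served, so the expected number of served live sites is at most
$$(k+m/4)/2\le7m/8.$$
The expected cost is thus at least $8^{-z}g_H/16$. ∎

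For (b), let $g^0$ witness that the model is fast, and set $g'=g^0/2$ and $g=g^0/2+v/40$. Both belong to $\mathcal G$. In the sum of Lemma 13, the times $t<H$ contribute at most $\sum_{t\le T}4(v_t/40)^2\le k/400$. If $H=T$, the last time contributes at most $1/40$. So the lemma applies, with $g_H=\Phi/40$.

For (c), let $H=T$ and let $\mathcal S$ consist of the affine sequences. Take $g'_t=(T-t)/(2T)$ and $g_t=g'_t+\epsilon$, where $\epsilon=c\sqrt{k/(T\ln T)}$. The sum in Lemma 13 is at most
$$\sum_t\epsilon^2/g_t\le\epsilon+2T\epsilon^2(1+\ln T),$$
which is at most $k/32$ for a small constant $c$. ∎

### C.3. Proof of Proposition 5

Let $n=\lceil8\ln(4T)\rceil$ and $y_t=n^{-1}\sum_{j\le n}\cos(\omega_j(T-t))$. For independent uniform frequencies, Hoeffding's inequality gives $\Pr(|y_t|>1/2)\le2e^{-n/8}$ for each $t<T$. We can therefore fix frequencies with $|y_t|\le1/2$ for all $1\le t<T$, while $y_T=1$. Define
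$$P_t=\tfrac12y_t^2\,(\delta_{-1/2}+\delta_{-1/4})+(1-y_t^2)\,\delta_{1/2}.$$
This sequence is seasonal of order at most $4n^2$, and $\mathcal W^*(P_T)=0$.

Let $A>0$ be the total weight of the times before $T$. In expectation, at most $A/4$ of it falls on the two negative points. So with probability at least $1/2$, at most $A/2$ does. In that case the solution $\{X_T,1/2\}$ has weighted cost at most $(A/2)4^{-z}$. Any solution with centers at distance less than $1/8$ from both negative points has weighted cost at least $(A/2)(5/8)^z$. Every optimal solution thus leaves an atom of $P_T$ at distance at least $1/8$.

For windows, dominate the indicators of $X_t<0$, for $t<T$, by independent Bernoulli variables of mean $1/4$. Their averages over the most recent times form a reverse martingale. By its maximal inequality, all these averages are at most $1/2$ with probability at least $1/2$. The preceding argument then applies to every window at once. ∎
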